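\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\def\C{\mathbb{C}}
\def\D{\mathbb{D}}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\Z{\mathbb{Z}}
\def\d{\mathrm{d}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title[The Critical Density for Phase Retrieval]{The Critical Density for the Phase Retrieval of Holomorphic Functions from Random Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the exact density of random samples at which the modulus determines a function in a Bergman space. Let $\Lambda$ be a Poisson process on the unit disc whose intensity near the boundary is
$$
\kappa\,\log\log\frac{1}{1-|z|}\cdot\frac{\d A(z)}{\pi(1-|z|^2)^2}.
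$$
If $\kappa>2$, then almost surely every function in any standard weighted Bergman space, or in the Nevanlinna class, is determined up to a unimodular constant by its modulus on $\Lambda$. If $\kappa<2$, then almost surely uniqueness fails in all of these Bergman spaces at once. This also gives the critical rate of random sampling for phase retrieval from the Cauchy wavelet transform.
\end{abstract}

\maketitle

\section{Introduction}

A phase retrieval problem asks whether a function in a given space can be recovered from measurements of its modulus. Multiplication by a unimodular constant does not change the data, so uniqueness is understood up to such a constant. Problems of this kind come from optics and from signal processing, and an account of them can be found in the survey of Grohs et al. \cite{GKR}.

For holomorphic functions, much is known when the modulus is given on curves. Jaming \cite{Ja} treated entire functions of finite order on two intersecting lines, and Mallat and Waldspurger \cite{MW} showed that the modulus of the Cauchy wavelet transform at two scales determines an analytic signal. Improving on Pohl et al. \cite{PLB}, Perez \cite{Pe} proved that a function in the Nevanlinna class is determined by its modulus on the unit circle and on one concentric circle. Chalendar and Partington \cite{CP} studied other pairs of circles and infinite subsets of them, as cases of the general question of which subsets of the disc give uniqueness.

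When the modulus is only sampled on a discrete set, the question becomes how many samples are needed. Bodmann and Hammen \cite{BH} determine a polynomial of degree less than $n$ from $4n-4$ samples. In the Fock space, Grohs et al. \cite{GLR} obtained uniqueness sets of finite density by deterministic or random perturbations of lattices, and de Dios Pont et al. \cite{DGLT} constructed uniformly discrete ones. In these results, the loss of the phase costs a bounded amount of oversampling. For Bergman spaces on the disc, the linear sampling problem was solved by Seip \cite{Se}. The phaseless problem was raised by Alaifari et al. \cite[Remark 3.6]{ABW}, for hyperbolic lattices and in the equivalent language of Cauchy wavelets.

In this paper we determine the exact critical density when the samples are placed independently at random. Measured against $\d A/(\pi(1-|z|^2)^2)$, it is
$$
2\log\log\frac1{1-|z|}.
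$$
The critical density of the linear problem is a constant that depends on the space. The phaseless one is unbounded, and it is the same for all Bergman spaces.

The constant comes from two competing estimates, which we describe informally. Equality of moduli means that some meromorphic function $h$ is real at the samples. Where the density of samples is a large number $\nu$, this is possible when $h$ oscillates with frequency at least about $e^{\nu/4}$, and impossible below that frequency. On the other hand, at hyperbolic distance $n$ from the origin, the growth restrictions allow a typical frequency of at most about $\sqrt n$. The two bounds meet at $\nu=2\log n$.

Several of our tools are adapted from earlier work. For uniqueness we use a union bound over a net of analytic functions, as in the entropy estimates of Kolmogorov and Tikhomirov \cite{KT}, with a precision that varies from point to point. Finite-dimensional approximation also underlies the different argument in \cite{DGLT}. For non-uniqueness we round successively to integers, as in Babai's algorithm \cite{Ba} and in sigma-delta quantization \cite{DD}. The final growth estimates follow Makarov's moment bounds for Bloch functions \cite{Ma} and Luecking's use of harmonic majorants for zero sets \cite{Lu}.

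Section 2 fixes the notation and states the two theorems. Section 3 contains their proofs and the application to wavelets.

\section{Preliminaries and Statement of Results}

\subsection{Growth Spaces and Poisson Processes on the Disc}

Let $\D$ be the unit disc, $\T$ its boundary, and $\d A$ the area measure. We write $D(a,r)$ for a Euclidean disc and $cQ$ for the concentric dilate of a disc $Q$. Put
$$
t(z)=\log\frac1{1-|z|^2},\qquad L(z)=\log(e+t(z)),\qquad \d\mu(z)=\frac{\d A(z)}{\pi(1-|z|^2)^2}.
$$
In polar coordinates, $(1-|z|^2)\,\d\mu=\d t\,\d\theta/2\pi$. The measure $\mu$ is invariant under the maps $\varphi_a(\zeta)=(\zeta+a)/(1+\bar a\zeta)$, and $\rho(z,a)=|\varphi_a^{-1}(z)|$ is the pseudohyperbolic distance.

The space $A^{-\gamma}$ consists of the holomorphic functions on $\D$ with $|f|\le Ce^{\gamma t}$. We set
$$
A^{-0}=\bigcap_{\gamma>0}A^{-\gamma},\qquad A^{-\infty}=\bigcup_{\gamma>0}A^{-\gamma}.
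$$
For $p>0$ and $\alpha>-1$, the Bergman space $A^p_\alpha$ is defined by the condition $\int|f|^p(1-|z|^2)^\alpha\d A<\infty$, and $A^{-0}\subset A^p_\alpha\subset A^{-\infty}$. The Nevanlinna class $\mathcal N$ consists of the holomorphic quotients of bounded holomorphic functions. The class $A^{-\infty}$ is an algebra closed under differentiation. If $F\in A^{-\infty}$ is not identically zero, Jensen's formula gives
\begin{equation}\label{eq:jensen}
\int_0^{2\pi}\big|\log|F(re^{i\theta})|\big|\,\d\theta+\sum_{F(z)=0,\ |z|<r}(r-|z|)\le Ct(r),\qquad \tfrac12\le r<1.
\end{equation}

Let $\nu\ge0$ be a locally bounded measurable function on $\D$. Throughout, $\Lambda$ is the Poisson process with intensity $\nu\,\d\mu$. Thus $\#(\Lambda\cap S)$ is a Poisson variable of mean $\int_S\nu\,\d\mu$, and disjoint sets $S$ give independent variables. We refer to \cite{LP} for thinning, superposition and the Mecke formula
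$$
\mathbb E\sum_{\lambda\in\Lambda}\Psi(\lambda,\Lambda)=\int\mathbb E\,\Psi(\lambda,\Lambda\cup\{\lambda\})\,\nu(\lambda)\,\d\mu(\lambda),\qquad\Psi\ge0.
$$

\subsection{Statement of Results}

We say that $\Lambda$ \emph{does phase retrieval} in a class $X$ if, whenever $f,g\in X$ and $|f|=|g|$ on $\Lambda$, we have $g=cf$ for some $c\in\T$.

If the phases are known, bounded densities suffice. Indeed, by Jensen's formula, any constant density $\nu>2\gamma$ almost surely determines the functions of $A^{-\gamma}$ from their values. Our first result gives a density at which the moduli suffice.

\begin{theorem}\label{thm:unique}
If
$$
\liminf_{|z|\to1}\frac{\nu(z)}{L(z)}>2,
$$
then almost surely $\Lambda$ does phase retrieval in $A^{-\infty}$ and in $\mathcal N$.
\end{theorem}

Our second result shows that the constant $2$ cannot be lowered, even for functions that grow more slowly than every power of $1/(1-|z|)$.

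\begin{theorem}\label{thm:fail}
If
$$
\limsup_{|z|\to1}\frac{\nu(z)}{L(z)}<2,
$$
then almost surely there are linearly independent holomorphic functions $f,g$ on $\D$ such that $|f|=|g|$ on $\Lambda$ and
$$
|f(z)|+|g(z)|\le C\exp\big(Ct(z)/L(z)\big),\qquad z\in\D.
$$
In particular, $\Lambda$ does not do phase retrieval in $A^{-0}$.
\end{theorem}

Hence $2L$ is the critical density for every class between $A^{-0}$ and $A^{-\infty}$. Two cases are not decided here. One is the borderline $\nu\sim2L$. The other is the sharpness of the constant for $\mathcal N$ itself, since we do not show that the functions in Theorem \ref{thm:fail} can be taken in $\mathcal N$.

\section{Proofs and Remarks}

The two proofs are independent of each other, and each has its own auxiliary notation.

\subsection{Proof of Theorem \ref{thm:unique}}

Multiplying by a common denominator reduces the case of $\mathcal N$ to that of bounded functions, so we work in $A^{-\infty}$. By thinning, we may assume that $\nu=\kappa L$ outside a compact set, with $\kappa>2$.

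Almost surely, $\Lambda$ has at least $ce^n\log n$ points in $\{n\le t<n+1\}$ for all large $n$. By \eqref{eq:jensen}, no nonzero function in $A^{-\infty}$ then vanishes on $\Lambda$. This settles the case where $f$ and $g$ are linearly dependent. If they are independent and $|f|=|g|$ on $\Lambda$, then
$$
h=i\,\frac{f-g}{f+g}
$$
is nonconstant, and it is real at every point of $\Lambda$ where $f+g\neq0$. We will show that almost surely no such $h$ exists.

Let $V(x)=\mu(x\D)=x^2/(1-x^2)$. As $x\to1$, we have $V(x)\to\infty$ and $V(x)\log(1/x)\to1/2$. Since $\kappa>2$, we can fix $0<r<R<R_1<1$ such that
\begin{equation}\label{eq:choice}
\int_0^r\Big(\kappa V(x)\log\frac Rx-1\Big)\,\d V(x)>0.
\end{equation}
For large $n$, put
$$
\ell=\log n,\qquad M_0=\ell\sqrt n,\qquad E=\exp(\ell^{4/5}),
$$
and let $m_n$ be the probability measure $n^{-1}(1-|a|^2)\,\d\mu(a)$ on $\{n\le t(a)\le2n\}$. We write $h_a=h\circ\varphi_a$. The first lemma bounds the frequency of $h_a$ for many $a$.

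\begin{lemma}\label{lem:select}
Let $f,g\in A^{-\infty}$ be linearly independent. There is an integer $K$ with the following property. Let $\mathcal Q$ be a finite family of discs with $5Q\subset R\D$. For all large $n$, and all $a$ in a set of $m_n$-measure at least $1/2$, there is a set $Z_a\subset R_1\D$ of at most $K$ points, containing the zeros of $(f+g)\circ\varphi_a$ in $R_1\D$, such that:

{\rm(a)} $h_a'=\varrho e^b$ on $R_1\D$, where $\varrho$ is a product of at most $K$ factors $(\zeta-z)^{\pm1}$ with $z\in Z_a$, and $b$ is holomorphic with $|b'|\le M_0$ on $R\D$;

{\rm(b)} if $Q\in\mathcal Q$ and $5Q\cap Z_a=\emptyset$, then
$$
\sup_{2Q}\big(1+|h_a''/h_a'|\big)\le E\inf_{2Q}\big(1+|h_a''/h_a'|\big).
$$
\end{lemma}

\begin{proof}
Put $q=f+g$, $W=2i(f'g-fg')$ and $W_1=W'q-2q'W$. Then $h'=W/q^2$ and $h''/h'=W_1/(Wq)$. Let $Z$ consist of the zeros of $q^2$, $W$ and $W_1$, with multiplicities, and set
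$$
U_1=\log\big((1-|z|^2)|h'|\big),\qquad U_2=\log\big((1-|z|^2)|h''/h'|\big).
$$
If $W_1\equiv0$, we omit $W_1$ and $U_2$. By \eqref{eq:jensen},
\begin{equation}\label{eq:first}
\sum_{z\in Z,\ t(z)\le3n}(1-|z|^2)\le Cn,\qquad\int_{t\le3n}|U_1|(1-|z|^2)\,\d\mu\le Cn^2.
\end{equation}
We claim that for $U=U_1,U_2$ and every $T\ge1$,
\begin{equation}\label{eq:energy}
\int_{t\le3n,\ |U|\le T}|\nabla U|^2(1-|z|^2)\,\d A\le CTn.
\end{equation}
Take an even convex $C^2$ function $\chi$ with $\chi(0)=0$ and $|\chi'|\le2T$, such that $\chi''\ge1$ on $[-T,T]$ and $\chi''=0$ outside $[-2T,2T]$. In the sense of distributions,
$$
\Delta\chi(U)\ge\mathbf 1_{\{|U|\le T\}}|\nabla U|^2-2T|\Delta U|.
$$
Fix $z_0\notin Z$ and let $G$ be the Green function of $\{t<4n\}$ with pole $z_0$. The Riesz formula and \eqref{eq:jensen} give $\int G\,\Delta\chi(U)\le CTn$. The measure $|\Delta U|$ consists of point masses on $Z$ and a multiple of $\mu$, so $\int G\,|\Delta U|\le Cn$. Since $G\ge c(1-|z|^2)$ on $\{t\le3n\}$, we obtain \eqref{eq:energy}.

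For any positive measure $\omega$ and large $n$, Fubini's theorem gives
$$
\int\omega\big(\varphi_a(R_1\D)\big)\,\d m_n(a)\le\frac Cn\int_{t\le3n}(1-|z|^2)\,\d\omega.
$$
Let $T_1=n\ell$, $T_2=\ell^{3/2}$ and $U_{j,a}=U_j\circ\varphi_a$. By \eqref{eq:first}, \eqref{eq:energy} and Markov's inequality, there is $K$ such that the following holds on a set of $m_n$-measure at least $1/2$. The set $Z_a=\varphi_a^{-1}(Z)\cap R_1\D$ has at most $K$ points with multiplicity, and
\begin{equation}\label{eq:local}
\int_{R_1\D}|U_{1,a}|\,\d A\le Kn,\qquad\int_{R_1\D\cap\{|U_{j,a}|\le T_j\}}|\nabla U_{j,a}|^2\,\d A\le KT_j,\quad j=1,2.
\end{equation}

For such $a$, factor $h_a'=\varrho e^b$. Then $\re b=U_{1,a}-\log(1-|\zeta|^2)-\log|\varrho|$ has $L^1$ norm $O(n)$, so it is $O(n)$ on compact subsets of $R_1\D$. Among $K+1$ fixed disjoint closed annuli centered at $0$ in $\{R<|\zeta|<R_1\}$, one misses $Z_a$. On its middle third, $|U_{1,a}|\le Cn\le T_1$, so the integral of $|b'|^2$ there is $O(T_1)$. Hence $|b'|\le C\sqrt{T_1}\le M_0$ on the central circle. The maximum principle gives (a).

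For (b), let $\beta^*=\varphi_a'\cdot(h''/h')\circ\varphi_a$. It differs from $h_a''/h_a'$ by a bounded function, so it suffices to consider $1+|\beta^*|$. We may assume that $|\beta^*|>1$ somewhere on $2Q$. On $4Q$ the function $\beta^*$ has no zeros or poles, and $|\beta^*|\le n$ by (a). Harnack's inequality for $\log n-\log|\beta^*|$ shows that $\big|\log|\beta^*|\big|\le C\ell$ on $3Q$. Since $U_{2,a}=\log((1-|\zeta|^2)|\beta^*|)$, we have $|U_{2,a}|\le T_2$ on $3Q$. Now \eqref{eq:local} gives $|\nabla\log|\beta^*||\le C\ell^{3/4}$ on $2Q$, and (b) follows.
\end{proof}

We will approximate $h_a'$ with a small relative error. This does not directly control $\im h_a$ where $|h_a'|$ is very small, because of the constants of integration. The next lemma shows that few such constants are involved. For $H$ holomorphic and without critical points on $2Q$, put
$$
M_Q(H)=1+\sup_{\frac32Q}|H''/H'|.
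$$

\begin{lemma}\label{lem:valley}
Let $Q$ be an open disc. Let $h$ be holomorphic without critical points on $2Q$, with $M/E\le1+|h''/h'|\le M$ there, where $E\ge2$. Suppose that $h$ is real on a finite set $X\subset Q$. Then there is $X_0\subset X$ with $\#X_0\le C\log E$ and the following property. If $H$ is holomorphic on $2Q$ and $H'=ch'(1+\eta)$, where $c>0$ and $|\eta|\le\varepsilon\le1/2$, then
$$
\min_{x\in X_0}\big|\im(H(y)-H(x))\big|\le CE^2\varepsilon\,\frac{|H'(y)|}{M_Q(H)},\qquad y\in X.
$$
The constant $C$ depends only on $Q$.
\end{lemma}

\begin{proof}
We may assume that $c=1$ and $Q=D(0,\tau)$. Put $\beta=h''/h'$ and $u=\log|h'|$. We first find $X_0$ such that each $y\in X$ is joined to some $x\in X_0$ by a path $\gamma\subset\frac32Q$ with
\begin{equation}\label{eq:path}
\operatorname{length}(\gamma)\le CM,\qquad|h'|\le C|h'(y)|\ \text{ on }\gamma.
\end{equation}
If $|\beta|\le1$ on $Q$, one point and straight segments suffice.

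Otherwise $\sup_Q|\beta|\ge M/2E$, and the three circles theorem gives $\sup_{Q/2}|\beta|\ge M/4E^2$. By the Schwarz formula, $\max_{\partial Q}|\im(\zeta\beta)|\ge M/(CE^2)$. By reflection, the restriction of $\im(\zeta\beta)$ to $\partial Q$ extends to a holomorphic function on $\{\tau/2<|\zeta|<2\tau\}$ bounded by $CM$. Jensen's formula in this annulus shows that it has at most $C\log E$ zeros on $\partial Q$. These zeros are the critical points of $u|_{\partial Q}$. As $u$ is harmonic and nonconstant, it has at most $C\log E$ local minimum points in $\overline Q$.

For $y\in X$, let $S_y$ be the component of $\{u\le u(y)\}\cap\overline Q$ containing $y$, and let $v(y)$ minimize $u$ on $S_y$. Then $u(v(y))<u(y)$, so $v(y)$ is a local minimum point of $u$ in $\overline Q$. In each fibre of the map $v$, choose a point where $u$ is smallest. These points form $X_0$. If $x\in X_0$ and $v(x)=v(y)$, then $x\in S_y$. Cover $S_y$ by the squares that meet it in a grid of mesh $c'/M$, with $c'$ small. There are $O(M^2)$ of them, and $|\nabla u|\le M$. Their union therefore contains a path satisfying \eqref{eq:path}.

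Since $h(x)$ and $h(y)$ are real, $\im(H(y)-H(x))=\im\int_\gamma\eta h'$. If $M\le2E$, this integral is at most $C\varepsilon M|h'(y)|\le CE^2\varepsilon|h'(y)|/M$ in modulus. If $M>2E$, then $|\beta|\ge M/2E$ on $2Q$. With $\eta_1=(\eta/\beta)'$ and $\eta_2=(\eta_1/\beta)'$, two integrations by parts give
$$
\int_\gamma\eta h'=\Big[\frac{(\eta-\eta_1)h'}{\beta}\Big]_x^y+\int_\gamma\eta_2h'.
$$
By Cauchy's estimates, $|\eta_j|\le C\varepsilon(E/M)^j$ on $\frac32Q$, and we get the same bound. Finally, $|h'|\le2|H'|$ and $M_Q(H)\le CM$.
\end{proof}

The inequality in Lemma \ref{lem:valley} confines $y$ to a small set. For every $\alpha\in\R$ and $\delta>0$,
\begin{equation}\label{eq:area}
A\Big(\Big\{y\in Q:\ |\im H(y)-\alpha|\le\delta\,\frac{|H'(y)|}{M_Q(H)}\Big\}\Big)\le C\delta.
\end{equation}
To see this, cover $Q$ by $O(M_Q(H)^2)$ squares of side $c/M_Q(H)$, on each of which $H'$ is constant up to a relative error of $1/10$. By Fubini's theorem, each square contributes an area $O(\delta/M_Q(H)^2)$.

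We now build the net. Define
$$
p(x)=\frac\kappa2\Big(V(r)\log\frac Rr+\int_x^rV(y)\frac{\d y}y\Big),\qquad I=\int_0^r\Big(p(x)-\frac\kappa2V(x)\log\frac Rx\Big)\d V(x).
$$
The function $p$ is continuous and decreasing on $[0,r]$, and
\begin{equation}\label{eq:p}
\frac\kappa2V(x)\log\frac Rx\le p(x)\le\frac\kappa2V(r)\log\frac Rx.
\end{equation}
For a disc with $5Q\subset r\D$, let $w_Q=\inf_{\zeta\in2Q}p(|\zeta|)-1/2$.

\begin{lemma}\label{lem:net}
For each $K$ there are families $\mathcal P_n$ of meromorphic functions with
$$
\log\#\mathcal P_n\le(\kappa I+o(1))\ell^2
$$
and the following property. If $\varrho e^b$ is as in Lemma \ref{lem:select}{\rm(a)}, there are $P\in\mathcal P_n$ and $c>0$ such that $P=c\varrho e^b(1+\eta)$, where $|\eta|\le C_Q\ell^2n^{-w_Q}$ on $2Q$ whenever $5Q\subset r\D\setminus Z_a$, $w_Q>0$ and $n\ge n_Q$.
\end{lemma}

\begin{proof}
Write $b=\sum c_m\zeta^m$, so that $|c_m|\le M_0R^{-m}$ for $m\ge1$. Let $k=\lceil\kappa\ell V(r)/2\rceil$. By \eqref{eq:p}, the terms with $m\ge k$ contribute at most $CM_0n^{-p(|\zeta|)}$ for $|\zeta|\le r$. We discard them.

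For $1\le m<k$, define $x_m$ by $\kappa\ell V(x_m)/2=m$. The function $\ell p(x)+m\log x$ is largest at $x_m$. We round $c_m$ to a square grid of mesh $M_0n^{-p(x_m)}x_m^{-m}$, which changes $b(\zeta)$ by at most $M_0n^{-p(|\zeta|)}$. The number of possible rounded values is at most
$$
C\exp\Big(2\ell\Big(p(x_m)-\frac\kappa2V(x_m)\log\frac R{x_m}\Big)\Big),
$$
the exponent being nonnegative by \eqref{eq:p}. Since $V(x_{m+1})-V(x_m)=2/(\kappa\ell)$, a Riemann sum shows that the product of these numbers is $\exp((\kappa I+o(1))\ell^2)$.

Finally, we round $\im c_0$ modulo $2\pi$, and the zeros and poles of $\varrho$, with precision $n^{-p(0)}$. This involves $e^{O(\ell)}$ choices. The real part of $c_0$ is absorbed in $c$. The total relative error on $2Q$ is $O(kM_0n^{-w_Q-1/2})=O(\ell^2n^{-w_Q})$.
\end{proof}

We can now finish the proof. By \eqref{eq:choice}, there is $\theta>0$ such that
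$$
\int_0^r\big(p(x)-\tfrac12\big)\,\d V(x)>I+2\theta.
$$
Fix $K$. By Vitali's covering theorem, there is a finite family $\mathcal Q$ of disjoint discs with $5Q\subset r\D$, $w_Q>0$ and $\sum w_Q\mu(Q)>I+2\theta$. We take the discs so small that those for which $5Q$ meets any given set of $K$ points contribute at most $\theta$ to the sum.

Call a point $a$ with $n\le t(a)\le2n$ \emph{exceptional} if there are $P\in\mathcal P_n$ and $\mathcal Q'\subset\mathcal Q$ with $\sum_{\mathcal Q'}w_Q\mu(Q)>I+\theta$ such that the following holds for each $Q\in\mathcal Q'$. The function $P$ has no zeros or poles on $2Q$, and $X=\varphi_a^{-1}(\Lambda)\cap Q$ has a subset $X_0$ of at most $\ell^{9/10}$ points with
\begin{equation}\label{eq:exc}
\min_{x\in X_0}\big|\im(H(y)-H(x))\big|\le E^3n^{-w_Q}\frac{|H'(y)|}{M_Q(H)},\qquad y\in X,
\end{equation}
where $H$ is a primitive of $P$ on $2Q$.

On $r\D$, the process $\varphi_a^{-1}(\Lambda)$ has intensity $(\kappa\ell+O(1))\,\d\mu$. Outside an event of probability $O(\exp(-c\ell^{1/3}))$, the number $N_Q$ of its points in each $Q$ is within $\ell^{2/3}$ of $\kappa\ell\mu(Q)$. Given these numbers, the points are independent and have bounded densities. Fix $P$ and $\mathcal Q'$. For each choice of the indices forming $X_0$, condition on those points and apply \eqref{eq:area} to the others. The probability that \eqref{eq:exc} holds for all $Q\in\mathcal Q'$ is then at most
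$$
\prod_{Q\in\mathcal Q'}2^{N_Q}\big(C\ell E^3n^{-w_Q}\big)^{N_Q-\ell^{9/10}}\le\exp\big(-\kappa(I+\theta-o(1))\ell^2\big).
$$
Summing over $P$ and $\mathcal Q'$, we find that $a$ is exceptional with probability $O(\exp(-c\ell^{1/3}))$, uniformly in $a$. We apply Fubini's theorem, Markov's inequality and the Borel--Cantelli lemma along $n=2^j$. Almost surely, for every $K$, the exceptional points have $m_n$-measure less than $1/2$ for all large $j$.

Suppose that, on this event, independent $f,g\in A^{-\infty}$ have the same modulus on $\Lambda$. Take $K$ from Lemma \ref{lem:select} and the corresponding family $\mathcal Q$. For each point $a$ given by that lemma, let $\mathcal Q'$ consist of the discs with $5Q\cap Z_a=\emptyset$. Lemmas \ref{lem:valley} and \ref{lem:net}, applied to $h_a$, show that $a$ is exceptional when $n$ is large. These points have $m_n$-measure at least $1/2$, which is a contradiction. \qed

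\subsection{Proof of Theorem \ref{thm:fail}}

Finitely many points can be handled by a common polynomial factor. By superposition, we may therefore assume that $\nu=\kappa L$ with $0<\kappa<2$. Fix $0<\varepsilon\le1/8$ such that
\begin{equation}\label{eq:theta}
\vartheta:=(1+4\varepsilon)^2\,\frac\kappa4<\frac12.
\end{equation}
Constants may depend on $\kappa$ and $\varepsilon$. We will construct a holomorphic function $b$ with $\im b\in\pi\Z$ at most points of $\Lambda$, and a function $G$ vanishing at the other points. The pair will be $G\cdot(e^b\pm i)$.

The main step is a local interpolation lemma. It prescribes imaginary parts at almost twice the density at which complex values could be prescribed. We call an event depending on a parameter $s$ \emph{overwhelming} if its complement has probability $O(s^{-A})$ for every $A$.

\begin{lemma}\label{lem:localint}
Let $s$ be a large integer and $\sigma=(1-\varepsilon)s$. Let $\Pi$ be a Poisson process on $D(1,1/4)$ whose intensity with respect to area is at most $2(1-2\varepsilon)s/\pi$. With overwhelming probability, there is a polynomial $P$ of degree at most $s$ such that $F(w)=w^sP(w)$ satisfies
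$$
\im F(1)=1,\qquad\im F=0\ \text{ on }\Pi,
$$
and $|P(w)|\le\exp\big(\sigma|w-1|^2/2+s^{0.95}\big)$ for $|w-1|\le1$.
\end{lemma}

\begin{proof}
Write $\zeta=w-1$, and put
$$
e_m(\zeta)=\Big(\frac{\sigma^m}{m!}\Big)^{1/2}\zeta^m,\qquad F_m(w)=\int_0^wv^{s-1}e_m(v-1)\,\d v,\qquad\Omega(w)=|w|^se^{\sigma|\zeta|^2/2}.
$$
Then $F_m$ is $w^s$ times a polynomial of degree $m$. We have $|e_m|\le e^{\sigma|\zeta|^2/2}$. For $0\le x\le1$, we also have $|xw-1|^2\le|\zeta|^2+1-x$ and $x^{s-1}e^{\sigma(1-x)/2}\le1$. Integrating along the segment $[0,w]$ gives $|F_m|\le\Omega$.

We use the following fact twice. If $\psi\not\equiv0$ is a complex polynomial of degree at most $2s$ in $\re w$ and $\im w$, then
\begin{equation}\label{eq:logder}
|\psi|\ge e^{-\sqrt s}\max(|\partial\psi|,|\bar\partial\psi|)
\end{equation}
on $D(1,1/2)$, outside a set of area $O(s^2e^{-\sqrt s})$. Indeed, on a horizontal or vertical line, the logarithmic derivative is at most $2s$ divided by the distance to the nearest complex zero.

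\smallskip
\emph{Step 1: a determinant.} Let $\Pi'$ be the Poisson process on $\C$ of intensity $2\sigma/\pi$. List its points as $w_j=1+\zeta_j$, in order of increasing $|\zeta_j|$, and put $x_j=\sigma|\zeta_j|^2$. Then $2x_j$ is a sum of $j$ independent standard exponential variables. Let $N=2\lfloor\sigma/9\rfloor$. With overwhelming probability,
\begin{equation}\label{eq:radii}
x_1\ge\exp(-s^{0.01}),\qquad|x_j-j/2|\le s^{0.6}\quad(j\le N),
\end{equation}
and so $0.3<|\zeta_N|<0.4$.

Let $m_0=\lceil s^{0.8}\rceil$ and $m_j=m_0+\lfloor(j-1)/2\rfloor$ for $j\ge1$. Put $\phi_j=F_{m_j}$ for odd $j$, and $\phi_j=\overline{F_{m_j}}$ for even $j$. We claim that the matrix $\mathbf M=\big(\phi_l(w_j)/\Omega(w_j)\big)_{j,l\le N}$ satisfies
\begin{equation}\label{eq:det}
|\det\mathbf M|\ge\exp(-s^{1.65})
\end{equation}
with overwhelming probability.

The quotient of the leading minors of orders $j$ and $j-1$ is $\psi_j(w_j)/\Omega(w_j)$, where $\psi_j\in\phi_j+\operatorname{span}(\phi_1,\dots,\phi_{j-1})$ depends only on $w_1,\dots,w_{j-1}$. By induction, these minors are almost surely nonzero. For odd $j$ we have $\partial\psi_j=w^{s-1}Q_j(\zeta)$, and for even $j$ we have $\partial\overline{\psi_j}=w^{s-1}Q_j(\zeta)$. In both cases $Q_j$ is a polynomial with leading term $e_{m_j}$.

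Given the earlier points, the law of $\zeta_j$ is rotation invariant and has density at most $2\sigma/\pi$. Hence, with overwhelming probability, \eqref{eq:logder} holds for $\psi_j$ at $w_j$ for all $j\le N$. Summing over the roots $\alpha$ of $Q_j$, we have
$$
\log\frac{|Q_j(\zeta_j)|}{|e_{m_j}(\zeta_j)|}\ge Y_j:=\sum_{|\alpha|\le|\zeta_j|}\log\Big|1-\frac\alpha{\zeta_j}\Big|+\sum_{|\alpha|>|\zeta_j|}\log\Big|1-\frac{\zeta_j}\alpha\Big|.
$$
Averaging over $\arg\zeta_j$ shows that the $Y_j$ are martingale differences with $\|Y_j\|_q\le C_qs$ for all $q\ge2$. Burkholder's inequality gives $\|\sum_{j\le N}Y_j\|_q\le C_qs^{3/2}$. Thus $\sum_{j\le N} Y_j\ge-s^{1.6}$ with overwhelming probability.

By Stirling's formula,
$$
-2\log\big(|e_{m_j}(\zeta_j)|e^{-x_j/2}\big)\le m_j\log\frac{m_j}{x_j}+x_j-m_j+C\log s.
$$
Assume \eqref{eq:radii}. For $j<m_0$, the right side is $O(m_0s^{0.01})$. For $j\ge m_0$, it is at most $(m_j-x_j)^2/x_j+C\log s=O(m_0^2/j)$. The sum over $j\le N$ is $O(s^{1.61})$. The use of \eqref{eq:logder} costs a further $O(s^{1.5})$ in the logarithm of the determinant, and \eqref{eq:det} follows.

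\smallskip
\emph{Step 2: a function that is real at the points.} The singular values of $\mathbf M$ are at most $N$. By \eqref{eq:det}, at most $2s^{0.75}<m_0$ of them are smaller than $\exp(-s^{0.9})$. Hence $\mathbf M^{-1}$ has norm at most $\exp(s^{0.9})$ on a subspace of codimension less than $m_0$. Choose a unit vector $(c_m)_{0\le m<m_0}$ such that the values of $\Omega^{-1}\sum_{m<m_0}c_mF_m$ at $w_1,\dots,w_N$ form a vector in this subspace. We cancel these values by a linear combination of the $\phi_l$. The result has the form $G_1+\overline{G_2}$, where $G_1,G_2$ are combinations of the $F_m$ and $G_2$ involves only indices $m\ge m_0$. Its imaginary part is that of $F=G_1-G_2$. Thus $F=\sum_{m\le s}c_mF_m$ satisfies
\begin{equation}\label{eq:F}
\im F=0\ \text{ on }\Pi'\cap D(1,0.3),\qquad\sum_m|c_m|\le\exp(2s^{0.9}),
\end{equation}
and $\sum_{m<m_0}|c_m|^2=1$.

\smallskip
\emph{Step 3: the value at the center.} Write $F'=w^{s-1}Q(\zeta)$ with $Q=\sum c_me_m$, and put $r_1=s^{-0.1}$. By \eqref{eq:F}, $|Q|\le\exp(3s^{0.9})$ on $D(0,4r_1)$. Some $m<m_0$ has $|c_m|\ge m_0^{-1/2}$, and $\sigma r_1^2\ge m/2$. Cauchy's estimate therefore gives $\max_{|\zeta|\le r_1}|Q|\ge\exp(-s^{0.9})$. We use Cartan's estimate \cite[Lecture 11]{Le} in the following form: if $Q$ is holomorphic with $|Q|\le e^T$ on $D(0,4r_1)$ and $\max_{|\zeta|\le r_1}|Q|\ge e^{-T}$, then $\log|Q|\ge-CT\log(2/\delta)$ on $D(0,r_1)$ outside a set of relative area $\delta$. Take $\delta=\exp(-s^{0.01})$, and apply \eqref{eq:logder} to $\im F$. We obtain
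\begin{equation}\label{eq:value}
|\im F(c)|\ge\exp(-s^{0.92})
\end{equation}
for all $c\in D(1,r_1)$ outside a set of relative area $2\delta$.

By Fubini's theorem, there is a nonrandom $c\in D(1,r_1)$ such that, with overwhelming probability, some $F$ satisfies \eqref{eq:F} and \eqref{eq:value}. The process $\Pi'/c$ has intensity $2\sigma|c|^2/\pi\ge2(1-2\varepsilon)s/\pi$, so we may couple it to contain $\Pi$. The function $F(cw)/\im F(c)$ then has the required values. It has the required bound because $\Omega(cw)\le\Omega(w)\exp(Cs^{0.9})$ for $|w-1|\le1$.
\end{proof}

We transfer this lemma to the disc. Put
$$
s(\tau)=\Big\lceil(1+4\varepsilon)\frac\kappa2\log(e+\tau)\Big\rceil,\qquad\Phi(\tau)=\frac12\int_0^\tau s(x)\,\d x,
$$
and write $s_z=s(t(z))$ and $\Phi_z=\Phi(t(z))$ for $z\in\D$. Fix $0<\rho_0\le1/4$ with $(1-\rho_0^2)^{-2}<1+\varepsilon$. Let $t_0$ be a large number, to be chosen below. For $\lambda\in\D$, consider the coordinate
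$$
w_\lambda(z)=\frac{1-|\lambda|^2}{1-\bar\lambda z}=1+\bar\lambda\varphi_\lambda^{-1}(z),\qquad|w_\lambda(z)|^2=\big(1-\rho(z,\lambda)^2\big)e^{t(z)-t(\lambda)}.
$$
Call $\lambda\in\Lambda$ \emph{good} if $t(\lambda)>t_0$, if the disc $\{\rho(\cdot,\lambda)<\rho_0\}$ contains at most $s_\lambda^2$ points of $\Lambda$, and if Lemma \ref{lem:localint}, with $s=s_\lambda$, yields a function $F$ for the images under $w_\lambda$ of the other points of $\Lambda$ in this disc. The remaining points are \emph{bad}. Let $\Gamma$ be the set of good points.

When $t_0$ is large, the intensity of these images is at most $(1+\varepsilon)\kappa L(\lambda)/\pi\le2(1-2\varepsilon)s_\lambda/\pi$. By the lemma and the Mecke formula,
\begin{equation}\label{eq:bad}
\mathbb E\,\#\big((\Lambda\setminus\Gamma)\cap S\big)\le C\int_S\frac{\d\mu}L,\qquad S\subset\D.
\end{equation}
For $\lambda\in\Gamma$, put $F_\lambda=F\circ w_\lambda$. Since $\Phi$ is convex, $\Phi_z-\Phi_\lambda\ge s_\lambda(t(z)-t(\lambda))/2$. Using also $e^x\le1/(1-x)$ for $0\le x<1$, we get
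\begin{equation}\label{eq:peak}
|F_\lambda(z)|\le\exp\big(s_\lambda^{0.95}+\Phi_z-\Phi_\lambda\big)\big(1-\rho(z,\lambda)^2\big)^{\varepsilon s_\lambda/2},\qquad z\in\D.
\end{equation}

\begin{lemma}\label{lem:poly}
Let $t_0$ be large enough, let $\tau\ge t_0$, and put $s=s(\tau+\varepsilon)$. Let real numbers $c_\lambda$ with $|c_\lambda|\le e^{\Phi_\lambda}$ be given for $\lambda\in\Gamma\cap\{t\le\tau\}$. Then there is a polynomial $B$ of degree at most $Cse^\tau$ such that $\im B(\lambda)=c_\lambda$ at these points,
$$
|B(z)|\le C\exp(\Phi_z+s^{0.96})\quad\text{for }t(z)\le\tau,
$$
and $\sup_\D|B|\le C\exp\big(\Phi(\tau+\varepsilon)+(\frac12+\varepsilon)s\big)$.
\end{lemma}

\begin{proof}
By the counting condition on good points, the sum of $s_\lambda^{-2}$ over the good points in any pseudohyperbolic disc of radius $\rho_0/2$ is bounded. Since $\int(1-|\zeta|^2)^2\d\mu=1$, it follows that
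$$
\sum_{\lambda\in\Gamma}s_\lambda^{-2}\big(1-\rho(z,\lambda)^2\big)^2\le C,\qquad z\in\D,
$$
with $C$ independent of $t_0$. If $\rho(z,\lambda)\ge\rho_0$ and $t_0$ is large, \eqref{eq:peak} gives
$$
|F_\lambda(z)|\le e^{\Phi_z-\Phi_\lambda}s_\lambda^{-3}\big(1-\rho(z,\lambda)^2\big)^2.
$$
Consider the series $\sum_\Gamma c_\lambda F_\lambda(z)$ for arbitrary real data with $|c_\lambda|\le e^{\Phi_\lambda}$. The terms with $\rho(z,\lambda)\ge\rho_0$ contribute at most $e^{\Phi_z}/2$. The other terms contribute at most $C\exp(\Phi_z+s_z^{0.96})$, and at $z\in\Gamma$ the imaginary part of their sum is exactly $c_z$. So the series interpolates the data up to an error of at most half the allowed size. We extend the given data by zero and iterate. This yields a holomorphic function $F$ with
$$
\im F(\lambda)=c_\lambda\quad(\lambda\in\Gamma),\qquad|F(z)|\le C\exp(\Phi_z+s_z^{0.96}).
$$

Define $r$ by $t(r)=\tau+\varepsilon$, and let $k=\lceil s/(1-r^2)\rceil$. Let $B_0$ be the de la Vall\'ee Poussin mean of $F$ that keeps the Taylor coefficients up to order $k$ and has degree at most $(1+\varepsilon)k$. Its kernel has $L^1$ norm $O(1/\varepsilon)$, so $|B_0|\le C\exp(\Phi_r+s^{0.96})$ on $r\T$. On $\T$ we lose a further factor $r^{-(1+\varepsilon)k}\le Ce^{(1+\varepsilon)s/2}$. This gives the last bound of the lemma for $B_0$.

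Let $t(z)\le\tau$ and $X=(1-|z|^2)/(1-r^2)\ge e^\varepsilon$. Then $\Phi_r-\Phi_z\le\frac s2\log X$ and $(|z|/r)^k\le e^{-s(X-1)/2}$. The Schwarz lemma gives
$$
|F(z)-B_0(z)|\le C\exp(\Phi_z+s^{0.96})\big(Xe^{1-X}\big)^{s/2}\le\tfrac12e^{\Phi_z},
$$
provided that $t_0$ is large. Thus $B_0$ has all the required bounds, and it interpolates the data up to half their allowed size. A second iteration gives $B$.
\end{proof}

\begin{lemma}\label{lem:round}
There are $\delta>0$ and a nonconstant holomorphic function $b$ on $\D$ with $\im b(\lambda)\in\pi\Z$ for all $\lambda\in\Gamma$ and
$$
(1-|z|^2)|b'(z)|\le C(1+t(z))^{1/2-\delta}.
$$
\end{lemma}

\begin{proof}
We may assume that $\Gamma$ has at least two points, since otherwise a linear function works. Put $\alpha_\lambda=\pi$ at one point of $\Gamma$, and $\alpha_\lambda=0$ at the others. Let $\tau_j=t_0+j\varepsilon$ and $\Gamma_j=\Gamma\cap\{\tau_{j-1}<t\le\tau_j\}$. We choose polynomials $B_1,B_2,\dots$ successively, so that $\im B_j=0$ on $\Gamma_1\cup\dots\cup\Gamma_{j-1}$ and
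$$
|\im B_j(\lambda)|\le\pi,\qquad\im(B_1+\dots+B_j)(\lambda)\in\alpha_\lambda+2\pi\Z,\qquad\lambda\in\Gamma_j.
$$
However large the earlier polynomials are, the data for $B_j$ are bounded by $\pi\exp(\Phi_\lambda-\Phi(\tau_{j-1}))$. With $s=s(\tau_{j+1})$, we have $\Phi(\tau_{j+1})-\Phi(\tau_{j-1})\le\varepsilon s$. By \eqref{eq:theta}, $\exp((\frac12+2\varepsilon)s)\le C\tau_j^\vartheta$. Since $\Phi'\ge1/2$, Lemma \ref{lem:poly} provides $B_j$ with
$$
\deg B_j\le Ce^{\tau_j}\log\tau_j,\qquad|B_j(z)|\le C\tau_j^\vartheta\min\big(1,e^{(t(z)-\tau_j)/2}\big),\quad z\in\D.
$$
So $b=\sum B_j$ converges locally uniformly and has $\im b(\lambda)\in\alpha_\lambda+2\pi\Z$ on $\Gamma$. In particular, it is nonconstant. To estimate $b'(z)$, we use Cauchy's estimate for the terms with $\tau_j>t(z)$ and Bernstein's inequality for the others. Both sums are dominated by geometric series, and
$$
(1-|z|^2)|b'(z)|\le CL(z)(1+t(z))^\vartheta.
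$$
Any $0<\delta<1/2-\vartheta$ will do.
\end{proof}

It remains to construct the common factor. Put $\Theta(z)=\sum_{\lambda\in\Lambda\setminus\Gamma}|w_\lambda(z)|^2$.

\begin{lemma}\label{lem:major}
Almost surely there is a harmonic function $u$ on $\D$ such that
$$
|b|+\Theta\le u+C(1+t/L).
$$
\end{lemma}

\begin{proof}
Divide each annulus $\{n\le t<n+1\}$ into $\lceil e^n\rceil$ congruent sectors, which we call the boxes of generation $n$. They have bounded hyperbolic diameters. Let $\omega_S$ be the harmonic measure of the radial projection of a box $S$ onto $\T$. Then $\omega_S\ge c$ on $S$ and $\omega_S(0)\le e^{-n}$. Put $T_n=(1+n)/\log(e+n)$. It suffices to show, for $Y=|b|$ and $Y=\Theta$, that
\begin{equation}\label{eq:boxes}
\sum_ne^{-n}\sum_{S\text{ of generation }n}\big(\sup_SY-C_1T_n\big)_+<\infty
\end{equation}
for some $C_1$. Indeed, the series $c^{-1}\sum_S(\sup_SY-C_1T_n)_+\,\omega_S$ then converges and majorizes $Y-C(1+t/L)$.

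Let $J_q(r)$ be the mean of $|b|^{2q}$ on $r\T$. Green's formula, the identity $\Delta|b|^{2q}=4q^2|b|^{2q-2}|b'|^2$ and Lemma \ref{lem:round} give
$$
J_q(r)\le C_q+C_q(1+t(r))^{2-2\delta}J_{q-1}(r).
$$
Hence $J_q(r)\le C_q(1+t(r))^{(2-2\delta)q}$ for every integer $q\ge1$. The oscillation of $b$ on a box of generation $n$ is $O(\sqrt{1+n})$, and $(y-T)_+\le y^{2q}/T^{2q-1}$ for $y\ge0$. So the $n$th term of \eqref{eq:boxes} for $Y=|b|$ is $O(n^{1-2\delta q}\log^{2q}n)$. This is summable when $\delta q>1$.

For $Y=\Theta$, let $\xi_{S'}$ be the number of bad points in a box $S'$ of generation $m$. By \eqref{eq:bad}, $\mathbb E\xi_{S'}\le C/\log(e+m)$. Comparison with $\#(\Lambda\cap S')$ gives $\|\xi_{S'}\|_8\le C\log(e+m)$. Whether a point is bad depends only on the points within distance $\rho_0$ of it. The boxes can therefore be split into finitely many classes, within each of which the $\xi_{S'}$ are independent.

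Let $S$ have generation $n$. Fix points $z\in S$ and $\lambda'\in S'$, and put $a_{S'}=|w_{\lambda'}(z)|^2\le4$. Then
$$
\sup_S\Theta\le C\sum_{S'}a_{S'}\xi_{S'},\qquad\sum_{S'\text{ of generation }m}a_{S'}\le C\min(1,e^{n-m}).
$$
The mean of $\sum a_{S'}\xi_{S'}$ is thus $O(T_n)$. By the Marcinkiewicz--Zygmund inequality, applied in each class, its deviation from the mean has $L^8$ norm $O(\sqrt{1+n}\,\log(e+n))$. For large $C_1$, we get
$$
\mathbb E\big(\sup_S\Theta-C_1T_n\big)_+\le C\,\frac{(1+n)^4\log^8(e+n)}{T_n^7}\le\frac C{(1+n)^2}.
$$
Hence the sum in \eqref{eq:boxes} has finite expectation.
\end{proof}

Almost surely $0\notin\Lambda$. With $\tilde u$ a harmonic conjugate of $u$, define
$$
G=e^{-u-i\tilde u}\prod_{\lambda\in\Lambda\setminus\Gamma}(1-w_\lambda)e^{w_\lambda}.
$$
Since $\Theta(0)<\infty$, the product converges, and it vanishes exactly at the bad points. The inequality $\log|(1-w)e^w|\le|w|^2/2$ gives $\log|G|\le\Theta-u$. By Lemma \ref{lem:major}, the functions
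$$
f=G\cdot(e^b+i)\qquad\text{and}\qquad g=G\cdot(e^b-i)
$$
have the growth stated in the theorem. They are linearly independent because $b$ is not constant. Both vanish at the bad points. At the good points $e^b$ is real, so $|f|=|g|$ there as well. \qed

\medskip

We end with the application to wavelets. For $p>0$, the Cauchy wavelet is given by $\widehat\psi(\xi)=\xi^pe^{-\xi}\mathbf 1_{\{\xi>0\}}$, where $\widehat\psi(\xi)=\int\psi(v)e^{-iv\xi}\,\d v$. An analytic signal is a function $f\in L^2(\R)$ whose Fourier transform vanishes on $(-\infty,0)$. Its wavelet transform is
$$
Wf(x+iy)=y^{-1/2}\int_\R f(v)\,\overline{\psi\Big(\frac{v-x}y\Big)}\,\d v,\qquad y>0.
$$

\begin{corollary}
Let $d(z)$ be the hyperbolic distance from $z$ to $i$ in the upper half-plane. Let $\Lambda$ be the Poisson process with intensity $c\log(e+d(z))\,y^{-2}\,\d x\,\d y$. If $c>1/(2\pi)$, then almost surely, for every $p>0$, the values of $|Wf|$ on $\Lambda$ determine every analytic signal $f$ up to a unimodular constant. If $c<1/(2\pi)$, then almost surely this fails for every $p>0$.
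\end{corollary}

\begin{proof}
The map $f\mapsto y^{-p-1/2}Wf$ is a linear bijection from the analytic signals onto the Bergman space of the half-plane with weight $y^{2p-1}$; see \cite[Section 2.3]{ABW}. The Cayley transform, followed by multiplication by a fixed zero-free function, identifies this space with $A^2_{2p-1}$. It carries $y^{-2}\,\d x\,\d y$ to $4\pi\,\d\mu$, and $d$ to $t+O(1)$. Hence $\nu/L\to4\pi c$, and Theorems \ref{thm:unique} and \ref{thm:fail} apply.
\end{proof}

\end{document}
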